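\documentclass{article}

\usepackage[margin=1.2in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\bigO}{\mathcal O}
\newcommand{\1}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\deff}{d_{\textup{eff}}}

\title{CRONOS Revisited: A Short Deterministic Proof\\ of Convergence and Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence theorem for \emph{CRONOS}, the algorithm of Feng, Frangella and Pilanci for training convex two-layer neural networks.
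The theorem asserts an ergodic $\bigO(1/K)$ rate and a total cost of $\tilde\bigO(ndP^2/\epsilon)$, with high probability.
Its original proof imports a general theory of inexact ADMM and a probabilistic analysis of Nystr\"om preconditioning.
We replace the first by factoring a difference of two squares, and the second by observing that the preconditioner always lies between the identity and the system matrix.
The proof takes about a page and uses no probability.
It shows that the theorem holds for every realization of the random sketch.
\end{abstract}

\section{Introduction}
Training a two-layer ReLU network is a non-convex problem, but it can be recast as a convex program \citep{pilanci2020}.
With $n$ samples, $d$ features and $P$ activation patterns, this program is often too large for solvers that factor a matrix.
\citet{feng2024} introduced CRONOS to solve it at scale.
CRONOS runs the Alternating Direction Method of Multipliers (ADMM) and solves each linear system approximately, by the conjugate gradient method with a randomized Nystr\"om preconditioner (Nystr\"om PCG).
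Their main result, Theorem~6.4, gives an $\bigO(1/K)$ rate and a cost of $\tilde\bigO(ndP^2/\epsilon)$ with probability at least $1-\zeta$.

The published proof is brief because its work is done elsewhere.
The rate comes from the GeNI-ADMM framework \citep{frangella2023linear}, which treats variable metrics, linearized losses and errors in both subproblems.
The cost comes from an estimate of the effective dimension \citep{bach2013}, a Gaussian tail bound for the Nystr\"om error \citep{zhao2022}, eigenvalue and condition number bounds \citep{frangella2023nystrom}, and the Chebyshev bound for conjugate gradients.

In this work, we prove the theorem without any of these results.
Beyond basic linear algebra and convexity we use two textbook facts: linearly constrained convex programs have Lagrange multipliers, and conjugate gradients is optimal among polynomial methods.
The proof has three features:
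\begin{itemize}
    \item \textbf{One inequality for ADMM.} The error of the linear solve and the decrease of the ADMM energy share a common factor. Extracting it gives a single inequality, from which bounded iterates and both $\bigO(1/K)$ rates follow by summation.
    \item \textbf{No probability for PCG.} Whatever the sketch, preconditioning raises no eigenvalue of the system and pushes none below $1$. Spectral decay then bounds the number of PCG steps directly, and the Nystr\"om error never has to be estimated.
    \item \textbf{No loss of strength.} The conclusions hold with probability one, from any starting point, and with explicit constants in the rate. A direct operation count also lowers $P^2$ to $P$.
\end{itemize}

\section{Related Work}
The closest arguments are the short ADMM proof of \citet{lu2023}, whose inexact version assumes a bounded domain, and the classical analysis of conjugate gradients with outlying eigenvalues \citep{axelsson1986}, which \citet{chen2025} compare with Nystr\"om PCG.
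Appendix~\ref{app:related} says what we take from these and other sources.

\section{Background}
This section recalls the convex program and records its optimality conditions.

\subsection{Convex ReLU networks}
Let $X\in\R^{n\times d}$ be the data, $y\in\R^n$ the targets, and $D_1,\dots,D_P$ diagonal $0/1$ matrices of activation patterns.
With $F_i=D_iX$ and $G_i=(2D_i-I)X$, set
\[
F=[F_1\ \cdots\ F_P\ \ {-F_1}\ \cdots\ {-F_P}],\qquad
G=\textup{blkdiag}(G_1,\dots,G_P,G_1,\dots,G_P),\qquad
A=\begin{bmatrix}I_{2dP}\\ G\end{bmatrix}.
\]
In the form given by \citet{bai2023}, the training problem with least-squares loss is
\begin{equation}
\label{eq:problem}
p^\star=\min_{u,\ z=(v,s)}\ \Phi(u,z):=\tfrac12\|Fu-y\|^2+\beta\|v\|_{2,1}+\1(s\ge0)\quad\textup{s.t.}\quad Au=z.
\end{equation}
Here $\beta\ge0$, the norm $\|v\|_{2,1}$ sums the Euclidean norms of the $2P$ blocks of $v$, and $\1(s\ge0)$ is $0$ if $s\ge0$ and $+\infty$ otherwise.
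Fix a penalty parameter $\rho>0$ and write $\Phi(u,z)/\rho=f(u)+g(z)$, where $f(u)=\frac1{2\rho}\|Fu-y\|^2$.

\subsection{Optimality conditions and the Lagrangian gap}
Problem \eqref{eq:problem} amounts to minimizing the finite convex function $f(u)+\frac\beta\rho\|u\|_{2,1}$ over the polyhedral cone $\{Gu\ge0\}$.
A minimizer $u^\star$ exists, by coercivity if $\beta>0$, and because the image of this cone under $F$ is closed if $\beta=0$.
The constraints are linear, so the Karush--Kuhn--Tucker conditions hold \citep[\S28]{rockafellar1970}: we have $\nabla f(u^\star)+\lambda^\star+G^T\nu^\star=0$ for some $\lambda^\star\in\frac\beta\rho\partial\|u^\star\|_{2,1}$ and some $\nu^\star\le0$ orthogonal to $Gu^\star$.
With $z^\star=Au^\star$ and $w^\star=(\lambda^\star,\nu^\star)$, this says that $\nabla f(u^\star)=-A^Tw^\star$ and $w^\star\in\partial g(z^\star)$.
Hence the convex function
\begin{equation}
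\label{eq:gap}
\Delta(u,z)=f(u)+g(z)-p^\star/\rho+\ip{w^\star}{Au-z}
\end{equation}
is minimized at $(u^\star,z^\star)$, where it vanishes. In particular, $\Delta\ge0$.

\section{CRONOS: ADMM with Nystr\"om PCG}
This section restates the algorithm of \citet{feng2024}, with the variables stacked as $z=(v,s)$ and $w=(\lambda,\nu)$.

\subsection{The ADMM iteration}
Let $H=\frac1\rho F^TF+G^TG$ and $M=H+I$.

\begin{algorithm}[H]
\caption{CRONOS \citep{feng2024}}
\label{alg:cronos}
\begin{algorithmic}
\Require penalty $\rho$, positive tolerances $\{\delta^k\}_{k\ge1}$, rank $r$, starting point $(u^0,z^0,w^0)$
\State Build the rank-$r$ Nystr\"om preconditioner $\Pi$ from $H$ \Comment{See \eqref{eq:precond}}
\For{$k=1,\dots,K$}
\State $b^k\gets\frac1\rho F^Ty+A^T(z^{k-1}-w^{k-1})$
\State Run PCG, started at $0$ or $u^{k-1}$, until its iterate $u^k$ satisfies $\|Mu^k-b^k\|\le\delta^k$
\State $z^k\gets\textbf{prox}_g(Au^k+w^{k-1})$ \Comment{Soft-threshold $v$, clip $s$ at zero}
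\State $w^k\gets w^{k-1}+Au^k-z^k$ \Comment{Dual update}
\EndFor
\State\Return $(\bar u^K,\bar z^K)=\frac1K\sum_{k=1}^K(u^k,z^k)$
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg:cronos} is the version that the original proof analyzes, and like that proof we work in exact arithmetic.
The original pseudocode differs in two details: it leaves a dual step size unspecified, and it omits the factor $1/\rho$ when sketching $H$.
Appendix~\ref{app:variants} treats both.

\subsection{The Nystr\"om preconditioner}
Given a sketch $\Omega\in\R^{2dP\times r}$ with $1\le r\le 2dP$, which CRONOS draws from the standard Gaussian distribution, the Nystr\"om approximation of $H$ is $\hat H=H\Omega(\Omega^TH\Omega)^\dagger\Omega^TH$.
Write $\hat H=U\hat\Lambda U^T$, where $U$ has $r$ orthonormal columns and $\hat\Lambda$ is diagonal with entries $\hat\lambda_1\ge\dots\ge\hat\lambda_r\ge0$.
The preconditioner of \citet{frangella2023nystrom} is
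\begin{equation}
\label{eq:precond}
\Pi=\frac{1}{\hat\lambda_r+1}U(\hat\Lambda+I)U^T+(I-UU^T).
\end{equation}

Let $\theta_1\ge\theta_2\ge\cdots$ be the eigenvalues of $\Pi^{-1}M$.
We need just one property of PCG, its optimality over Krylov spaces \citep[Section~3.1]{greenbaum1997}.
If $x_t$ is the $t$th iterate for the system $M\tilde x=b$, then every polynomial $\phi$ of degree at most $t$ with $\phi(0)=1$ satisfies
\begin{equation}
\label{eq:cg}
\|x_t-\tilde x\|_M\le\max_j|\phi(\theta_j)|\cdot\|x_0-\tilde x\|_M,\qquad\text{where }\|x\|_M^2=x^TMx.
\end{equation}

\section{Theoretical Analysis of CRONOS}
We first bound the work in one linear solve and then turn to the outer iteration.
Complete proofs are in Appendix~\ref{app:proofs}.

\subsection{The preconditioned system inherits the spectral decay of $H$}
Let $\lambda_j(H)$ be the $j$th largest eigenvalue of $H$.

\begin{proposition}[Spectrum after preconditioning]
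\label{prop:sandwich}
For every sketch $\Omega$ and every $j$,
\[
1\le\theta_j\le1+\lambda_j(H).
\]
\end{proposition}

So the preconditioned system has few large eigenvalues whenever $H$ does, even if $\hat H$ approximates $H$ poorly.
That $H$ has few large eigenvalues follows from Assumption~6.2 of \citet{feng2024}, which we restate with its constant named.

\begin{assumption}[Polynomial spectral decay]
\label{assp:decay}
There are constants $C>0$ and $\alpha>1/2$ such that $\lambda_j(H)\le Cj^{-2\alpha}$ for all $j$.
\end{assumption}

\subsection{Fast $u$-update for every sketch}
Each large eigenvalue costs PCG at most one step, after which every step halves the error bound.

\begin{proposition}[Residual of PCG]
\label{prop:pcg}
Let $m$ be the number of indices $j$ with $\theta_j>3$. For every $t\ge0$, the PCG iterates for $M\tilde x=b$ satisfy
\[
\|Mx_{m+t}-b\|\le2^{-t}\,\|M\|\,\|x_0-\tilde x\|.
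\]
Under Assumption~\ref{assp:decay}, $\|M\|\le1+C$, and $m\le C^{1/(2\alpha)}$ for every sketch.
\end{proposition}

To use this at every iteration of CRONOS we must know that the initial errors $\|x_0-\tilde x\|$ stay bounded.
The analysis of the outer iteration supplies this.

\subsection{Convergence of CRONOS}
Define
\[
R_k=\big(\|z^k-z^\star\|^2+\|w^k-w^\star\|^2\big)^{1/2},\qquad R=R_0+4\sum_{k\ge1}\delta^k.
\]
For exact ADMM, twice the gap at step $k$ is at most $R_{k-1}^2-R_k^2$.
An inexact solve adds at most $2\delta^k\|u^k-u^\star\|$.
Because $A$ contains an identity block, this term is bounded by a multiple of $R_{k-1}+R_k$, which is a factor of $R_{k-1}^2-R_k^2$.

\begin{proposition}[One step of CRONOS]
\label{prop:step}
For every $k\ge1$, we have $\|u^k-u^\star\|\le2(R_{k-1}+R_k)$ and
\begin{equation}
\label{eq:key}
0\le2\Delta(u^k,z^k)\le(R_{k-1}+R_k)\,(R_{k-1}-R_k+4\delta^k).
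\end{equation}
\end{proposition}

The second factor in \eqref{eq:key} must be nonnegative, which keeps the first factor bounded.
It also telescopes, which makes the gaps summable.
This leads to Theorem~6.4 of \citet{feng2024} in the following form.

\begin{theorem}[Rate and cost of CRONOS]
\label{thm:main}
Run Algorithm~\ref{alg:cronos} with summable tolerances $\delta^k$, and fix $\zeta\in(0,1)$.
The following statements hold for every sketch $\Omega$, and in particular with probability at least $1-\zeta$.
\begin{enumerate}
\item For every $K\ge1$,
\[
\big|\Phi(\bar u^K,\bar z^K)-p^\star\big|\le\frac{\rho R\,(R+2\|w^\star\|)}{K},\qquad
\|A\bar u^K-\bar z^K\|\le\frac{2R}{K}.
\]
\item Suppose Assumption~\ref{assp:decay} holds, $r=\bigO(\log(1/\zeta))$, and $\log(1/\delta^k)$ grows at most polylogarithmically in $k$.
Then the total cost of making both errors at most $\epsilon$ is $\tilde\bigO(ndP/\epsilon)$, and hence $\tilde\bigO(ndP^2/\epsilon)$.
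\end{enumerate}
\end{theorem}

Both conditions on the tolerances are implicit in the original theorem.
Its proof invokes a result that requires summability, and it absorbs $\log(1/\delta^K)$ into $\tilde\bigO$.
The schedule $\delta^k=k^{-1.2}$ recommended by \citet{feng2024} satisfies both.
As in the original, $\tilde\bigO$ hides factors polylogarithmic in $1/\epsilon$ and $1/\zeta$.
It treats $\rho$, $C$, the tolerance schedule, and the norms of the starting point and of the primal--dual solution as constants.

\section{Conclusion}
The guarantee for CRONOS follows from the one-step inequality \eqref{eq:key} and the eigenvalue comparison in Proposition~\ref{prop:sandwich}.
Neither depends on the sketch being random.
Randomness improves the constants instead: a Gaussian sketch of sufficient rank removes the $m$ extra steps in each solve (Appendix~\ref{app:gaussian}).

\begin{thebibliography}{99}

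\bibitem[Axelsson and Lindskog(1986)]{axelsson1986}
O.~Axelsson and G.~Lindskog.
On the rate of convergence of the preconditioned conjugate gradient method.
\emph{Numerische Mathematik}, 48:499--523, 1986.

\bibitem[Bach(2013)]{bach2013}
F.~Bach.
Sharp analysis of low-rank kernel matrix approximations.
In \emph{COLT}, 2013.

\bibitem[Bai et~al.(2023)]{bai2023}
Y.~Bai, T.~Gautam, and S.~Sojoudi.
Efficient global optimization of two-layer ReLU networks: Quadratic-time algorithms and adversarial training.
\emph{SIAM Journal on Mathematics of Data Science}, 2023. arXiv:2201.01965.

\bibitem[Boyd et~al.(2011)]{boyd2011}
S.~Boyd, N.~Parikh, E.~Chu, B.~Peleato, and J.~Eckstein.
Distributed optimization and statistical learning via the alternating direction method of multipliers.
\emph{Foundations and Trends in Machine Learning}, 3(1):1--122, 2011.

\bibitem[Chen et~al.(2025)]{chen2025}
T.~Chen, C.~Huber, E.~Lin, and H.~Zaid.
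Preconditioning without a preconditioner: Faster ridge-regression and Gaussian sampling with randomized block Krylov subspace methods.
arXiv:2501.18717, 2025.

\bibitem[Eckstein and Bertsekas(1992)]{eckstein1992}
J.~Eckstein and D.~P. Bertsekas.
On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators.
\emph{Mathematical Programming}, 55:293--318, 1992.

\bibitem[Feng et~al.(2024)]{feng2024}
M.~Feng, Z.~Frangella, and M.~Pilanci.
CRONOS: Enhancing deep learning with scalable GPU accelerated convex neural networks.
In \emph{NeurIPS}, 2024. arXiv:2411.01088.

\bibitem[Feng and Pilanci(2026)]{feng2026}
M.~Feng and M.~Pilanci.
Convex optimization for alignment and preference learning on a single GPU.
arXiv:2605.23244, 2026.

\bibitem[Fortin and Glowinski(1983)]{fortin1983}
M.~Fortin and R.~Glowinski.
\emph{Augmented Lagrangian Methods}.
North-Holland, 1983.

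\bibitem[Frangella et~al.(2023a)]{frangella2023nystrom}
Z.~Frangella, J.~A. Tropp, and M.~Udell.
Randomized Nystr\"om preconditioning.
\emph{SIAM Journal on Matrix Analysis and Applications}, 2023a. arXiv:2110.02820.

\bibitem[Frangella et~al.(2023b)]{frangella2023linear}
Z.~Frangella, S.~Zhao, T.~Diamandis, B.~Stellato, and M.~Udell.
On the (linear) convergence of generalized Newton inexact ADMM.
arXiv:2302.03863, 2023b.

\bibitem[Gergelits and Strako\v{s}(2014)]{gergelits2014}
T.~Gergelits and Z.~Strako\v{s}.
Composite convergence bounds based on Chebyshev polynomials and finite precision conjugate gradient computations.
\emph{Numerical Algorithms}, 2014.

\bibitem[Greenbaum(1997)]{greenbaum1997}
A.~Greenbaum.
\emph{Iterative Methods for Solving Linear Systems}.
SIAM, 1997.

\bibitem[He and Yuan(2012)]{he2012}
B.~He and X.~Yuan.
On the $O(1/n)$ convergence rate of the Douglas--Rachford alternating direction method.
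\emph{SIAM Journal on Numerical Analysis}, 50(2):700--709, 2012.

\bibitem[Hinrichs et~al.(2019)]{hinrichs2019}
A.~Hinrichs, D.~Krieg, E.~Novak, J.~Prochno, and M.~Ullrich.
Random sections of ellipsoids and the power of random information.
arXiv:1901.06639, 2019.

\bibitem[Klartag and Vershynin(2007)]{klartag2007}
B.~Klartag and R.~Vershynin.
Small ball probability and Dvoretzky's theorem.
\emph{Israel Journal of Mathematics}, 157:193--207, 2007.

\bibitem[Lu and Yang(2023)]{lu2023}
H.~Lu and J.~Yang.
On a unified and simplified proof for the ergodic convergence rates of PPM, PDHG and ADMM.
arXiv:2305.02165, 2023.

\bibitem[Pilanci and Ergen(2020)]{pilanci2020}
M.~Pilanci and T.~Ergen.
Neural networks are convex regularizers: Exact polynomial-time convex optimization formulations for two-layer networks.
In \emph{ICML}, 2020.

\bibitem[Rasch and Chambolle(2020)]{rasch2020}
J.~Rasch and A.~Chambolle.
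Inexact first-order primal-dual algorithms.
\emph{Computational Optimization and Applications}, 2020. arXiv:1803.10576.

\bibitem[Rockafellar(1970)]{rockafellar1970}
R.~T. Rockafellar.
\emph{Convex Analysis}.
Princeton University Press, 1970.

\bibitem[Rockafellar(1976)]{rockafellar1976}
R.~T. Rockafellar.
Monotone operators and the proximal point algorithm.
\emph{SIAM Journal on Control and Optimization}, 14(5):877--898, 1976.

\bibitem[Schmidt et~al.(2011)]{schmidt2011}
M.~Schmidt, N.~Le~Roux, and F.~Bach.
Convergence rates of inexact proximal-gradient methods for convex optimization.
In \emph{NeurIPS}, 2011.

\bibitem[Zhao et~al.(2022)]{zhao2022}
S.~Zhao, Z.~Frangella, and M.~Udell.
NysADMM: Faster composite convex optimization via low-rank approximation.
In \emph{ICML}, 2022. arXiv:2202.11599.

\end{thebibliography}

\newpage
\appendix

\section{Related Work}
\label{app:related}

\textbf{Convex neural networks.}
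The convex reformulation is due to \citet{pilanci2020}.
\citet{bai2023} applied ADMM to it and analyzed exact subproblem solves.
The algorithm and the theorem studied here are those of \citet{feng2024}.
\citet{feng2026} reuse the rate in an application to preference learning.

\textbf{ADMM methods.}
The energy $R_k^2$ and the error-free case of \eqref{eq:energy} below are classical \citep{boyd2011,he2012}.
\citet{lu2023} give a very short proof of the ergodic rate by viewing ADMM as a proximal point method.
Their Theorem~3 allows errors, but it controls them by the diameter of the primal--dual domain, which is infinite for \eqref{eq:problem}.
On unbounded domains one usually bounds the iterates by a separate argument.
One way is to compare each step with an exact nonexpansive step \citep{rockafellar1976,eckstein1992}, which is the classical source of estimates like $R_k\le R_{k-1}+4\delta^k$.
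Another is to solve a nonlinear recursion for the accumulated error \citep{schmidt2011,rasch2020}.
Our contribution to this part is the factored form \eqref{eq:key}, which makes the separate argument unnecessary.

\textbf{Randomized numerical linear algebra.}
\citet{frangella2023nystrom} introduced the preconditioner, and the inequality $0\preceq\hat H\preceq H$ is standard.
\citet{zhao2022} combined the preconditioner with ADMM; their Theorem~4.3 takes boundedness of the right-hand sides as a hypothesis.
Placing roots of the polynomial in \eqref{eq:cg} at the outlying eigenvalues is an old device \citep{axelsson1986}.
\citet[Corollary~B.3]{chen2025} show that unpreconditioned conjugate gradients converges quickly after a number of steps proportional to the effective dimension.
Proposition~\ref{prop:sandwich} carries this idea over to Nystr\"om PCG with an arbitrary sketch.

\section{Proofs of main results}
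\label{app:proofs}

\subsection{Proof of Proposition~\ref{prop:sandwich}}
\begin{proof}
We have $\hat H=H^{1/2}QH^{1/2}$, where $Q$ is the orthogonal projector onto the range of $H^{1/2}\Omega$, so $\hat H\preceq H$.
The matrix $\Pi$ multiplies the $j$th column of $U$ by $(1+\hat\lambda_j)/(1+\hat\lambda_r)\in[1,1+\hat\lambda_j]$, and it fixes the orthogonal complement of these columns.
Hence
\[
I\preceq\Pi\preceq I+\hat H\preceq M,\qquad\text{and so}\qquad I\preceq M^{1/2}\Pi^{-1}M^{1/2}\preceq M.
\]
The matrix $M^{1/2}\Pi^{-1}M^{1/2}$ is similar to $\Pi^{-1}M$, and eigenvalues are monotone in the order $\preceq$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:pcg}}
\begin{proof}
The polynomial $\phi(\theta)=(1-\theta/2)^t\prod_{j:\,\theta_j>3}(1-\theta/\theta_j)$ has degree $m+t$ and vanishes at every $\theta_j>3$.
By Proposition~\ref{prop:sandwich}, the other $\theta_j$ lie in $[1,3]$, where $|\phi|\le2^{-t}$.
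So \eqref{eq:cg} gives
\[
\|Mx_{m+t}-b\|\le\|M\|^{1/2}\|x_{m+t}-\tilde x\|_M\le2^{-t}\,\|M\|\,\|x_0-\tilde x\|.
\]
Under Assumption~\ref{assp:decay}, $\|M\|=1+\lambda_1(H)\le1+C$.
Also, $\theta_j>3$ implies $2<\lambda_j(H)\le Cj^{-2\alpha}$, so that $j\le C^{1/(2\alpha)}$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:step}}
\begin{proof}
Write $a=z^k-z^\star$ and $c=w^k-w^\star$ for the errors, $p=z^k-z^{k-1}$ and $q=w^k-w^{k-1}$ for the steps, and $e=Mu^k-b^k$ for the PCG residual.
By the definitions of $M$ and $b^k$, we have $e=\nabla f(u^k)+A^T(Au^k-z^{k-1}+w^{k-1})$.
The dual update reads $Au^k+w^{k-1}=z^k+w^k$, so the three updates of Algorithm~\ref{alg:cronos} give
\[
\nabla f(u^k)+A^Tw^\star=e-A^T(c+p),\qquad c\in\partial g(z^k)-w^\star,\qquad A(u^k-u^\star)=a+q.
\]
The first two relations describe a subgradient of $\Delta$ at $(u^k,z^k)$.
Since $\Delta(u^\star,z^\star)=0$, the subgradient inequality and the third relation yield
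\begin{align}
2\Delta(u^k,z^k)&\le2\ip{e}{u^k-u^\star}-2\ip{c+p}{a+q}+2\ip{c}{a}\notag\\
&=2\ip{e}{u^k-u^\star}+R_{k-1}^2-R_k^2-\|p+q\|^2,\label{eq:energy}
\end{align}
where we expanded $R_{k-1}^2=\|a-p\|^2+\|c-q\|^2$.
As $A^TA\succeq I$,
\[
\|u^k-u^\star\|\le\|a+q\|\le R_k+(R_k+R_{k-1})\le2(R_{k-1}+R_k).
\]
Insert this and $\|e\|\le\delta^k$ into \eqref{eq:energy}, drop the last square, and factor.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}
\begin{proof}
The second factor in \eqref{eq:key} is nonnegative: this is forced if the first factor is positive, and otherwise it equals $4\delta^k$.
Hence $R_k\le R$ for all $k$, and the first factor is at most $2R$.
By convexity of $\Delta$ and telescoping,
\[
0\le\Delta(\bar u^K,\bar z^K)\le\frac RK\sum_{k=1}^K(R_{k-1}-R_k+4\delta^k)\le\frac{R^2}K.
\]
Summing the dual updates gives $\|A\bar u^K-\bar z^K\|=\|w^K-w^0\|/K\le2R/K$.
By \eqref{eq:gap}, $\Phi(u,z)-p^\star=\rho\Delta(u,z)-\rho\ip{w^\star}{Au-z}$, and the first statement follows.

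For the second statement, $K=\bigO(1/\epsilon)$ iterations therefore suffice.
Proposition~\ref{prop:step} gives $\|u^k-u^\star\|\le4R$, and $M\succeq I$ gives $\|M^{-1}b^k-u^k\|\le\delta^k\le R$.
So each PCG run starts within $L=\|u^0\|+\|u^\star\|+9R$ of its exact solution.
By Proposition~\ref{prop:pcg}, the $k$th run stops after at most
\[
T_k=m+\Big\lceil\log_2\frac{(1+C)L}{\delta^k}\Big\rceil=\tilde\bigO(1)
\]
steps, for every $k\le K$.

A product with $F$, $G$ or their transposes consists of at most $2P$ products with $X$ or $X^T$ and some diagonal scalings, so a product with $H$ costs $\bigO(ndP)$.
Building $\Pi$ takes $r$ such products and $\bigO(dPr^2)$ operations for the thin factorizations, and applying $\Pi^{-1}$ costs $\bigO(dPr)$.
Outside PCG, an iteration of CRONOS costs $\bigO(ndP)$.
The total cost is
\[
\bigO\Big((n+r)\,dP\,\Big(r+\sum_{k=1}^K(1+T_k)\Big)\Big)=\tilde\bigO\Big(\frac{ndP}{\epsilon}\Big).\qedhere
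\]
\end{proof}

\section{What does a random sketch add?}
\label{app:gaussian}
The proof of Theorem~\ref{thm:main} is complete, and it uses nothing from here on.

Both that proof and the original one treat $C$ as a constant, but they pay for it in different places.
We allow $m$ extra steps in each solve.
The original takes the rank to be at least a multiple of the effective dimension $\deff=\textup{trace}(HM^{-1})$, and obtains a bounded condition number from \citet{zhao2022}.
That finer information matters when $C$ is large, and in floating point, where bounds based on outlying eigenvalues can fail \citep{gergelits2014}.
For readers who want it, we give a direct proof of Theorem~4.1 of \citet{zhao2022}, with different numerical constants.
The task is to bound the radius of a random section of an ellipsoid \citep{hinrichs2019}, and we use negative moments in the spirit of \citet{klartag2007}.

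\begin{proposition}[A Gaussian sketch removes the outliers]
\label{prop:gaussian}
Let $h\ge\max\{66\,\deff,\log_2(1/\zeta)\}$ be an integer, and let $\Omega$ be standard Gaussian with $r\ge4h$ columns.
With probability at least $1-\zeta$, we have $\Pi\preceq M\preceq3\Pi$, and hence $m=0$.
\end{proposition}

\begin{proof}
We may assume $H\ne0$.
Each eigenvalue of $H$ above $1$ contributes more than $1/2$ to $\deff$, so $\hat\lambda_r\le\lambda_r(H)\le1$, and $I+\hat H\preceq2\Pi$ by \eqref{eq:precond}.
Since $I\preceq\Pi\preceq M$, it suffices to show that $\|H-\hat H\|\le1$.
Put
\[
B=H^{1/2}M^{-1/2},\qquad S=\max\{\|B\eta\|:\|\eta\|\le1,\ \Omega^TB\eta=0\},\qquad W=\|\Omega^TB\|_F^2.
\]
If $\|H-\hat H\|=\|H^{1/2}(I-Q)\|^2>1$, then some $x$ satisfies $\Omega^TH^{1/2}x=0$ and $x^THx>\|x\|^2$.
Taking $\eta$ proportional to $M^{1/2}x$ then shows that $S^2>1/2$.
We bound the probability of this last event.

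Let $\xi$ be an independent standard Gaussian vector, and let $J=(\|B\xi\|/\|\Omega^TB\xi\|)^{2h}$.
Conditioning on $\xi$ gives $\E J=\E(\chi_r^2)^{-h}=\prod_{i=1}^h(r-2i)^{-1}\le(2/r)^h$.
Now condition on $\Omega$, suppose $S>0$, and let $\eta$ be a unit vector attaining $S$.
Write $\xi=t\eta+\xi'$, where $\xi'\perp\eta$ and $t$ is standard normal and independent of $\xi'$.
The denominator of $J$ does not depend on $t$.
The function $x\mapsto\E_t\|tB\eta+x\|^{2h}$ is even and convex, so it is at least its value $(2h-1)!!\,S^{2h}$ at $0$.
Averaging over $t$, and then over $\xi'$ with Jensen's inequality, gives
\[
\E[J\mid\Omega]\ge(2h-1)!!\;S^{2h}\,W^{-h},
\]
which is trivial if $S=0$.
Since $\|B\|_F^2=\deff$, the variable $W/\deff$ is a convex combination of $\chi^2_r$ variables, so $\E W^h\le\deff^h\prod_{i=0}^{h-1}(r+2i)\le(3r\deff/2)^h$.
By Cauchy--Schwarz and $(2h-1)!!\ge(h/\mathrm e)^h$,
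\[
(\E S^h)^2\le\E[S^{2h}W^{-h}]\;\E W^h\le(3\mathrm e\,\deff/h)^h\le8^{-h}.
\]
Markov's inequality gives $\mathbb P(S^2>1/2)\le2^{h/2}8^{-h/2}=2^{-h}\le\zeta$.
\end{proof}

\section{CRONOS with other step sizes and sketches}
\label{app:variants}
The orders of the bounds in Theorem~\ref{thm:main} are unchanged under the following two variations, which appear in the pseudocode of \citet{feng2024}.

\textbf{Other dual step sizes.}
The pseudocode sets $w^k=w^{k-1}+\tau q^k$, where $q^k=Au^k-z^k$ and $\tau=\gamma_\alpha/\rho$ is unspecified.
The result on which the original proof relies concerns $\tau=1$.
Our argument extends to $0<\tau\le(1+\sqrt5)/2$, the range where $(\tau-1)^2\le2-\tau$, by the classical device of adding the residual to the energy \citep{fortin1983}.
Redefine
\[
R_k^2=\|z^k-z^\star\|^2+\tau^{-1}\|w^k-w^\star\|^2+(2-\tau)\|q^k\|^2\qquad(k\ge1).
\]
The derivation of \eqref{eq:energy} applies with $\tilde w^k=w^{k-1}+q^k\in\partial g(z^k)$ in place of $w^k$.
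Its dual terms become
\[
\|w^{k-1}-w^\star\|^2-\|\tilde w^k-w^\star\|^2=\tau^{-1}\big(\|w^{k-1}-w^\star\|^2-\|w^k-w^\star\|^2\big)+(\tau-1)\|q^k\|^2.
\]
For $k\ge2$, monotonicity of $\partial g$ gives $0\le\ip{p}{\tilde w^k-\tilde w^{k-1}}=\ip{p}{q^k+(\tau-1)q^{k-1}}$, so
\[
\|p+q^k\|^2\ge\|q^k\|^2+\|p\|^2-2(\tau-1)\ip{p}{q^{k-1}}\ge\|q^k\|^2-(2-\tau)\|q^{k-1}\|^2.
\]
Together these give $2\Delta(u^k,z^k)\le2\delta^k\|u^k-u^\star\|+R_{k-1}^2-R_k^2$.
Moreover $\|u^k-u^\star\|\le\|z^k-z^\star\|+\|q^k\|\le2R_k$, by Cauchy--Schwarz and $2-\tau>1/3$.
So \eqref{eq:key} holds for $k\ge2$.
Since $\Delta(u^1,z^1)$ is finite and $A\bar u^K-\bar z^K=(w^K-w^0)/(\tau K)$, the proof of Theorem~\ref{thm:main} goes through with different constants.

\textbf{Sketching $F^TF+G^TG$ instead of $H$.}
Let $\kappa=\max\{1,\rho\}$, so that $F^TF+G^TG\preceq\kappa H$.
The proof of Proposition~\ref{prop:sandwich} now gives $I\preceq\Pi\preceq\kappa M$, and so $1/\kappa\le\theta_j\le1+\lambda_j(H)$.
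Proposition~\ref{prop:pcg} then holds with $(1-\frac1{2\kappa})^t$ in place of $2^{-t}$, and the number of PCG steps changes by at most a constant factor.

\end{document}
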